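# A short proof that absolutely expedient algorithms learn Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with a finite game with random payoffs in which each player runs an absolutely expedient learning algorithm. Phansalkar, Sastry and Thathachar showed that corners and Nash equilibria are stationary for the associated differential equation, that strict equilibria are asymptotically stable and that, under two extra conditions, stationary points which are not equilibria are unstable. We obtain all four assertions from one formula for the mean increment, by choosing a free constant in it. The proof involves no linearisation and needs neither extra condition. The same formula applies directly to the stochastic algorithm. We also prove a corrected form of their convergence theorem for games with a potential.

**Keywords.** Nash equilibria; learning automata; absolute expediency.

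## 1. Introduction

The subject of this paper is decentralised learning in an $N$-person game with random payoffs. The game is played repeatedly, and a player observes only his own action and payoff. He revises his mixed strategy by an absolutely expedient rule [8, 3], that is, one which improves his expected payoff in a stationary environment. Different players may use different rules. The question is how the resulting dynamics is related to the Nash equilibria.

For the linear reward-inaction rule $L_{R-I}$ this question was studied in [12]. The mean motion is then the replicator equation, and the answer is known as the folk theorem of evolutionary game theory [6, 13]. Phansalkar, Sastry and Thathachar [11, Thm. 4.2] extended it to absolutely expedient rules. Their proof treats the four assertions separately. Instability is derived, as in the folk theorem, from the growth rate of one unused action, and this requires extra symmetry and positivity conditions. Stability is derived from a first-order expansion.

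Our proof uses the fact that the mean increment does not change when a constant is subtracted from all the payoffs of a player. We place this constant just below the best payoff at the point under study. The rate of change of the total probability of the best replies then becomes a sum of nonnegative terms, which gives stability and instability together.

Both ingredients have precedents. The free constant is the reinforcement baseline familiar from Williams [14], and reflects what Börgers, Morales and Sarin [5] call unbiasedness. The idea of following the total probability of the best actions is the notion of monotonicity studied in [5] for a single decision maker; see also Oyarzun and Ruf [10]. Zino, Como and Fagnani [15] separate best replies from other actions near a given point in their study of imitation in potential games. At a strict equilibrium our functions reduce to the Lyapunov function of [11]. The contribution here is to combine these ideas into one argument for the whole theorem.

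Section 2 fixes the notation and §3 derives the formula for the mean increment. The main theorem is proved in §4.1, and two complements follow in §§4.2 and 4.3. Section 5 compares the proof with earlier ones.

## 2. Problem formulation

Player $i$, $1\le i\le N$, has actions $1,\dots,m_i$. When the actions $a=(a_1,\dots,a_N)$ are played, he receives a random payoff in $[0,1]$ with mean $d^i(a)$. His strategy is a probability vector $\mathbf p_i=(p_{i1},\dots,p_{im_i})$.

Let $\mathbf K$ be the set of all $P=(\mathbf p_1,\dots,\mathbf p_N)$. We call $P$ a *corner* if every $\mathbf p_i$ is a unit vector, and *interior* if every $p_{ij}$ is positive. Neighbourhoods and stability are relative to $\mathbf K$, and $\|\cdot\|$ is the $\ell^1$ norm.

The expected payoff to player $i$ from action $j$ is

$$h_{ij}(P)=\sum_{a:\,a_i=j}d^i(a)\prod_{l\ne i}p_{la_l}.$$

This polynomial does not involve $\mathbf p_i$, and on $\mathbf K$ it takes values in $[0,1]$. The actions $j$ which maximise $h_{ij}(P)$ are the *best replies* of player $i$ at $P$.

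DEFINITION 2.1

*A point $P\in\mathbf K$ is a Nash equilibrium if each $\mathbf p_i$ gives total probability one to the best replies of player $i$ at $P$. It is strict if, in addition, each player has only one best reply.*

## 3. Learning Automata

Consider one player, and omit the index $i$. He draws an action $j$ according to $p$, receives a payoff $r$, and replaces $p$ by

$$p+b\sum_{s}\big[r\,\alpha_{js}(p)-(1-r)\,\beta_{js}(p)\big](\mathbf e_j-\mathbf e_s).\tag{1}$$

Here $0<b<1$ is the learning parameter and the $\mathbf e_j$ are the unit vectors. The functions $\alpha_{js},\beta_{js}$ are continuous and nonnegative, with $\alpha_{jj}=\beta_{jj}=0$. We assume throughout that, for all $j$ and $p$,

- **(A1)** $\alpha_{js}\le p_s$ for all $s$, and $\sum_s\beta_{js}\le p_j$;
- **(A2)** $\sum_s p_j\alpha_{js}=\sum_s p_s\alpha_{sj}$ and $\sum_s p_j\beta_{js}=\sum_s p_s\beta_{sj}$;
- **(A3)** $\alpha_{js}+\beta_{js}>0$ whenever $s\ne j$ and $p_jp_s>0$.

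These are the standing conditions (20), (19) and (21) of [11], where continuity is assumed in deriving the differential equation. Condition (A1) ensures that (1) is a probability vector, and (A2) is the condition of Aso and Kimura [3].

The instability assertion of [11] also uses conditions (13) and (17) of that paper. For $s\neq j$ these read

- **(B1)** $p_j\alpha_{js}=p_s\alpha_{sj}$ and $p_j\beta_{js}=p_s\beta_{sj}$;
- **(B2)** $\alpha_{js}+\beta_{js}>0$ whenever $p_s>0$.

We never use (B1), and we use (B2) only in §4.3.

*Lemma* 3.1. *Let action $j$ have mean payoff $h_j$, and put $w_{js}=p_j(\alpha_{js}+\beta_{js})$. For every real $c$, the expected increment in* (1) *equals*

$$b\sum_{j,s}w_{js}\,(h_j-c)\,(\mathbf e_j-\mathbf e_s).$$

*Proof.* In vector form, (A2) says that

$$\sum_{j,s}p_j\alpha_{js}(\mathbf e_j-\mathbf e_s)=0,\qquad \sum_{j,s}p_j\beta_{js}(\mathbf e_j-\mathbf e_s)=0.\tag{2}$$

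The expected increment, divided by $b$, is $\sum_{j,s}p_j[h_j\alpha_{js}-(1-h_j)\beta_{js}](\mathbf e_j-\mathbf e_s)$. Add to this $-c$ times the first sum in (2) and $1-c$ times the second. ■

## 4. Algorithm and analysis

At each instant the players choose their actions independently, and player $i$ applies (1) with his own functions $\alpha_{ijs},\beta_{ijs}$. Fixed ratios between the players' learning parameters can be absorbed into these functions. Let $P(k)$ be the state at instant $k$. By Lemma 3.1, its conditional expected increment is $b\,\xi(P(k))$, where $\xi=(\xi_1,\dots,\xi_N)$ and

$$\xi_i(P)=\sum_{j,s}w_{ijs}(\mathbf p_i)\,\big(h_{ij}(P)-c_i\big)\,(\mathbf e_j-\mathbf e_s)\qquad\text{for every real }c_i.\tag{3}$$

The associated ordinary differential equation (ODE) is

$$\frac{dP}{dt}=\xi(P).\tag{4}$$

Taking $c_i=h_{ij}$ shows that $\xi_{ij}=\sum_s w_{isj}(h_{ij}-h_{is})$. Thus (4) is exactly equation (27) of [11].

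A *trajectory* is a solution $P:[0,\infty)\to\mathbf K$ of (4). The Euler step $P+b\xi(P)$ is the mean of a $\mathbf K$-valued random variable, so it lies in $\mathbf K$. Peano's construction therefore gives a trajectory from every point. Uniqueness will not be needed.

### 4.1 *Analysis of the ODE*

The following is [11, Thm. 4.2], with (B1) and (B2) removed from the third assertion.

**Theorem 4.1.** *Under* (A1)–(A3), *the ODE* (4) *has the following properties.*

1. *Every corner is stationary.*
2. *Every Nash equilibrium is stationary.*
3. *A point which is not a Nash equilibrium has a neighbourhood in which no trajectory with an interior initial point can remain forever. In particular, if such a point is stationary, it is unstable.*
4. *Every strict Nash equilibrium is locally asymptotically stable.*

*Proof.* At a corner or a Nash equilibrium, all the actions used by player $i$ have the same expected payoff. Take it as $c_i$. In each term of (3), either $p_{ij}=0$ or $h_{ij}=c_i$, so the term vanishes. This proves 1 and 2.

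Now fix any $P^0\in\mathbf K$. Let $A_i$ be the set of best replies of player $i$ at $P^0$, and put

$$x_i(P)=\sum_{j\in A_i}p_{ij},\qquad \varphi_i(P)=\sum_{j\in A_i}\xi_{ij}(P),$$

so that $dx_i/dt=\varphi_i$. Take $c_i$ slightly below $\max_j h_{ij}(P^0)$. If $\rho\in(0,1)$ is small, then throughout $U=\{P\in\mathbf K:\|P-P^0\|\le\rho\}$ the difference $h_{ij}-c_i$ is positive for $j\in A_i$ and negative for $j\notin A_i$. Hence (3) gives

$$\varphi_i=\sum_{j\in A_i,\ s\notin A_i}\big(w_{ijs}\,|h_{ij}-c_i|+w_{isj}\,|h_{is}-c_i|\big)\qquad\text{on }U.\tag{5}$$

So on $U$ we have $\varphi_i\ge0$, and by (A3) we have $\varphi_i>0$ wherever $0<x_i<1$. It follows that

$$\text{if a trajectory stays in }U\text{ and }x_i(P(0))>0,\text{ then }x_i(P(t))\to1.\tag{6}$$

Indeed, $x_i$ increases to a limit $\ell$. If $\ell<1$, then $\varphi_i$ has a positive minimum on the compact set $\{P\in U:x_i(P(0))\le x_i(P)\le\ell\}$. This set contains the trajectory, so $x_i$ would be unbounded.

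If $P^0$ is not a Nash equilibrium, then $x_i(P^0)<1$ for some $i$. Decrease $\rho$ so that $\max_U x_i<1$. By (6), no trajectory with an interior initial point stays in $U$. There are interior points arbitrarily near $P^0$, so 3 follows.

If $P^0$ is a strict Nash equilibrium, then $\|P-P^0\|=2\sum_i(1-x_i)$, and in particular all $x_i$ are positive on $U$. By (5) this distance does not increase in $U$. A trajectory starting at distance less than $\rho$ therefore never moves farther away, and by (6) it converges to $P^0$. This proves 4. ■

### 4.2 *Analysis of the algorithm*

In [11] these assertions are carried over to the algorithm, for small $b$, by a weak convergence theorem. Since $x_i$ is linear, its expected increment is exactly $b\varphi_i$, and we can instead use standard martingale arguments (cf. [7]).

Assertions 1 and 2 already say that the expected increment vanishes at corners and at Nash equilibria. Corners, being extreme points of $\mathbf K$, are therefore absorbing. The other two assertions take the following form.

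**Theorem 4.2.** *Let $P^0$, $U$ and $\rho$ be as in the preceding proof, and fix $P(0)\in U$.*

1. *If $P^0$ is not a Nash equilibrium and $P(0)$ is interior, then the probability that $P(k)$ leaves $U$ tends to one as $b\to0$.*
2. *If $P^0$ is a strict Nash equilibrium, then for every $b$ the probability that $P(k)$ stays in $U$ and converges to $P^0$ is at least $1-\|P(0)-P^0\|/\rho$.*

*Proof.* 1. Take $i$ with $\max_Ux_i<1$, and let $\delta=x_i(P(0))>0$. On the compact set $U'=\{P\in U:x_i\ge\delta/2\}$ we have $\varphi_i\ge\eta$ for some $\eta>0$. Let $\sigma$ be the smaller of $n=\lceil1/(b\eta)\rceil$ and the first exit time from $U'$. Then

$$x_i(P(\sigma))=\delta+b\sum_{k<\sigma}\varphi_i(P(k))+M,$$

where $M$ is a sum of $n$ martingale differences. By (A1), one step changes $x_i$ by at most $b$, so $E[M^2]\le nb^2$, which tends to zero with $b$.

By Chebyshev's inequality, $x_i(P(\sigma))>\delta/2+b\eta\sigma$ with probability tending to one. Since $x_i\le1$, this forces $\sigma<n$, and so $P(\sigma)\notin U'$. Since also $x_i(P(\sigma))>\delta/2$, we get $P(\sigma)\notin U$.

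2. Let $\tau$ be the first exit time from $U$. For every $n$,

$$E\|P(n\wedge\tau)-P^0\|+2b\,E\sum_{k<n\wedge\tau}\sum_i\varphi_i(P(k))=\|P(0)-P^0\|.$$

Both terms on the left are nonnegative. The first gives $\operatorname{Prob}(\tau<\infty)\le\|P(0)-P^0\|/\rho$. The second shows that $\sum_i\varphi_i(P(k))\to0$ almost surely on $\{\tau=\infty\}$. The only zero of the continuous function $\sum_i\varphi_i$ in the compact set $U$ is $P^0$, so $P(k)\to P^0$ almost surely on this event. ■

*Remark* 4.1. The limit $b\to0$ in the first assertion cannot be omitted. Let one player use $L_{R-I}$, that is $\alpha_{js}=p_s$ and $\beta_{js}=0$, with two actions paying $1$ and $1/2$. From an interior point he chooses the worse action forever with probability $\prod_{k\ge0}\big(1-p_1(0)(1-b/2)^k\big)>0$.

### 4.3 *Games with a potential*

Suppose that there are a differentiable function $F$ and constants $\lambda_i>0$ such that

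$$\frac{\partial F}{\partial p_{ij}}=\lambda_ih_{ij}\quad\text{on }\mathbf K.\tag{7}$$

Under (7), (B1) and (B2), [11, Thm. 4.3] asserts convergence to a Nash equilibrium from every initial point other than a corner. This needs a correction. Let $m_1=3$, and let everyone receive $1$ if player 1 chooses his first action and $0$ otherwise. The common expected payoff, written as a multilinear polynomial, satisfies (7). A point with $\mathbf p_1=(0,\frac12,\frac12)$ is stationary by (3), but it is neither a corner nor a Nash equilibrium.

The proof of the corrected statement uses one outside result, the gradient inequality of Łojasiewicz [9]: *if $f$ is real analytic near $y^*\in\mathbb R^n$, there are $\theta\in(0,1)$ and $C>0$ such that $|f(y)-f(y^*)|^\theta\le C\|\nabla f(y)\|$ near $y^*$.* Its use to bound the length of a trajectory is standard [1], and Benaïm [4] applies it to game dynamics with interior limit points. To include boundary points we use the square-root coordinates familiar from population genetics [2].

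**Theorem 4.3.** *Assume* (A1)–(A3), (B2) *and* (7). *Then every trajectory of* (4) *converges to a point. If $P(0)$ is interior, the limit is a Nash equilibrium. In general, it is a Nash equilibrium of the game restricted to the actions with positive initial probability.*

*Proof.* By (2), $\sum_{j,s}w_{ijs}(h_{ij}^2-h_{is}^2)=0$. Hence (3), with $c_i=0$, gives

$$\frac{dF}{dt}=\frac12\sum_i\lambda_i\sum_{j,s}w_{ijs}(h_{ij}-h_{is})^2\ge0.\tag{8}$$

Let $P^*$ be a limit point of the trajectory. Number the actions so that $p^*_{i1}>0$ for all $i$, and put $D=\big(\sum_{i,j}p_{ij}(h_{ij}-h_{i1})^2\big)^{1/2}$. We claim that there are $C>0$, $\theta\in(0,1)$ and a neighbourhood $W$ of $P^*$ on which

$$\|\xi\|\le CD,\qquad D^2\le C\,\frac{dF}{dt},\qquad |F-F(P^*)|^\theta\le CD.\tag{9}$$

By (A1), $\sum_sw_{ijs}\le p_{ij}$. The first inequality thus follows from (3) with $c_i=h_{i1}$ and the Cauchy–Schwarz inequality. For the second, keep only the terms $s=1$ in (8). By (B2), the functions $\alpha_{ij1}+\beta_{ij1}$, $j\ne1$, are bounded away from zero near $P^*$.

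For the third, substitute $p_{ij}=y_{ij}^2$ for $j>1$ and $p_{i1}=1-\sum_{j>1}y_{ij}^2$, and let $f(y)=F(P(y))$. On the open set where all $p_{i1}>0$,

$$\frac{\partial f}{\partial y_{ij}}=2\lambda_i\,y_{ij}\,(h_{ij}-h_{i1}).$$

So $f$ is a polynomial there, and $\|\nabla f\|$ is at most a constant times $D$. The gradient inequality at $y^*_{ij}=\sqrt{p^*_{ij}}$ completes the proof of (9).

By (8), $\Delta(t)=F(P^*)-F(P(t))$ decreases to zero. While the trajectory is in $W$ and $\Delta>0$, (9) gives $\|\xi\|\le-C^3\Delta^{-\theta}\,d\Delta/dt$. Once $\Delta=0$, we have $dF/dt=0$, and (9) gives $\xi=0$. So the length travelled from a time $t_0$ until leaving $W$ is at most

$$L(t_0)=C^3\Delta(t_0)^{1-\theta}/(1-\theta).$$

Given a small $\varepsilon>0$, choose $t_0$ with $\|P(t_0)-P^*\|+L(t_0)<\varepsilon$. The trajectory then stays within $\varepsilon$ of $P^*$. Hence $P(t)\to P^*$.

Taking $c_i=0$ and $c_i=1$ in (3) gives $\xi_{ij}\le p_{ij}$ and $\xi_{ij}\ge-p_{ij}$ respectively. So positive coordinates stay positive and zero coordinates stay zero. If $P(0)$ is interior, then so is every $P(t)$. Assertion 3 of Theorem 4.1, applied to a tail of the trajectory, now shows that $P^*$ is a Nash equilibrium.

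In general, apply this last step to the restricted game. Conditions (A1)–(A3) hold there, because (A2) forces $p_j\alpha_{js}=p_j\beta_{js}=0$ when $p_s=0$. ■

## 5. Discussion

The proof of the main theorem consists of Lemma 3.1 and §4.1, and uses only continuity and compactness. Three steps of the proof in [11] are no longer needed:

- the lemma on the vanishing of $\alpha$ and $\beta$ at the boundary;
- the two-parameter estimate for tied best replies, since transfers within $A_i$ cancel in (5);
- the separate expansion about a strict equilibrium.

For the replicator equation alone, the textbook proof [6, 13] is also short. Its instability argument, and the extension of that argument to weakly payoff-positive dynamics [13], rely on some unused action having a positive proportional growth rate. This can fail under (A1)–(A3). For the rule $\alpha_{js}=\beta_{js}=p_jp_s^2$, which appears in [11], we have $w_{js}=2p_j^2p_s^2$. Every unused action then has growth rate zero, and the linearisation at every corner vanishes. Formula (5) covers this rule without change, because only signs matter. In particular, Theorem 4.1 confirms the expectation in [11] that (B2) could be relaxed in the instability assertion, and shows that (B1) is unnecessary as well.

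Theorem 4.3 is a repair rather than a shortening. The argument in [11] shows that trajectories approach the set of stationary points, and the gradient inequality supplies the passage to a single limit. We do not know whether (B2) can be dropped there. The stability of mixed equilibria, left open in [11], is not addressed here.
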